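# Optimal Laminates on the Singular Arcs of Multi-Bang Control in Linearised Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of a multi-bang control problem can have a singular arc, on which the relaxed control is a mixture of control states. We determine the best true multi-bang control when two states are mixed in proportions $\theta\le\frac12$ and $1-\theta$. The state equation is the Lamé system in dimension $d\ge2$, and switching is penalised by the total variation with weight $\beta$.

Assume $(4\lambda+2\mu)\theta^2\ge\mu$. On a periodic body of compatible size under a constant load, and for small $\beta$, the global minimisers are exactly the laminates of an explicit period whose normal is the difference of the two states. With $\kappa=(\lambda+2\mu)/\mu$, the same holds if $\kappa^2\theta^3$ exceeds an absolute constant. It fails on suitable periodic bodies if $\kappa^2\theta^3\le1/3000$.

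On a bounded Lipschitz domain we compute the coefficient of $\beta^{4/5}$ in the optimal value and prove that the minimisers are locally close to these laminates. For this we assume that at most two states are active at each point, that the proportions are in the above range, and that the active sets have finite perimeter.

## 1. Introduction

Suppose that an elastic body has to be held in shape by actuators with finitely many settings. If the force that is needed lies between two settings, neighbouring actuators have to alternate. A fine pattern gives a small deformation but has many interfaces. We want to find the best pattern.

Controls with values in a finite set $B$ were called multi-bang controls by Clason and Kunisch [4]. They studied a convex relaxation and showed, for scalar elliptic equations, that the relaxed control can leave $B$ only where the state equals the target. The set where it leaves $B$ is the *singular arc*. The thesis [17] carries the relaxation over to linearised elasticity with eight control states, and it shows by an example that the scalar description of the singular arc is lost for systems. General sets $B\subset\mathbb R^m$ are treated in [5].

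If the singular arc has positive measure, the original problem has no solution. The usual remedy is a total variation penalty, see [5, 11]. This leads to the nonconvex problem

$$\min_{u\in BV(\Omega;B)}J_\beta(u):=\frac\alpha2\|A^{-1}u-z\|_{L^2}^2+\int_\Omega c(u)\,dx+\beta|Du|(\Omega).\tag{1.1}$$

Here $A$ is the Lamé operator with constants $\mu>0$ and $\lambda\ge0$, the cost $c$ is convex, and $\alpha,\beta>0$.

We show that the coupling in the Lamé system selects the pattern. Put $\kappa=(\lambda+2\mu)/\mu$. We call a proportion $\theta\in(0,1)$ **admissible** if $\theta_*=\min(\theta,1-\theta)$ satisfies

$$(4\lambda+2\mu)\,\theta_*^2\ge\mu\qquad\text{or}\qquad\kappa^2\theta_*^3\ge C_0.\tag{1.2}$$

The absolute constant $C_0$ is fixed in Lemma 3.3. For the Poisson ratio $0.3$ used in [17], all $\theta\in[0.354,0.646]$ are admissible. Every fixed $\theta$ is admissible if the material is close enough to incompressible. We prove three results.

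1. For a periodic body whose constant load is an admissible mixture of two neighbouring states, we give a sharp lower bound for small $\beta$. It is attained only by an explicit laminate and its translates (Theorem 4.1). If $B$ has two elements, this holds for all $\beta$.
2. If $\kappa^2\theta_*^3\le1/3000$, rows of discs beat the laminates (Theorem 3.7). The threshold for lamination therefore has the exact order $\kappa^{-2/3}$ as $\kappa\to\infty$.
3. On a bounded domain we find the term of order $\beta^{4/5}$ in $\min J_\beta$, with an explicit coefficient, and the local form of all minimisers (Theorem 4.2). This needs at most two active states at each point, admissible proportions, and active sets of finite perimeter.

The closest earlier work concerns pattern formation. Periodicity in one dimension goes back to Müller [13]. For the Ohta–Kawasaki energy, [1] proves uniform distribution of the energy and [12] finds the minimisers on thin domains. Daneri and Runa obtain stripes for power-law kernels in a near-critical regime, with the $\ell^1$-perimeter and a volume constraint [7] or with the Euclidean perimeter [8]. Reggiani [14] recently proved that lamellae minimise the isotropic Ohta–Kawasaki and Yukawa energies. The paper [16] gives a calibration proof for equal widths and also addresses proportions in a small neighbourhood of $\frac12$. These results do not cover the kernel of (1.1), which is anisotropic and of order $-4$. For the Euclidean perimeter and an unscreened elliptic interaction, we know of no earlier explicit range of unequal proportions that is valid on arbitrarily large bodies.

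Our lower bound is a linear programming bound in the sense of [6]. It uses a band-limited minorant of Beurling–Selberg type [15] and the Lipschitz bound for the covariogram [10]. The new steps are a minorant that is sharp for every $\theta$ and its extension to $d$ dimensions, which the shear response of the material makes possible. On bounded domains we use the blow-up method [9] and limits of local patterns as in [2].

Section 2 collects what we need about the elasticity equation. Section 3 contains the sharp lower bound. In Section 4 we apply it to the multi-bang control problem. Section 5 gives examples, and Section 6 lists what remains open.

## 2. Linearised Elasticity Equation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We consider
$$Ay=-2\mu\operatorname{div}\epsilon(y)-\lambda\operatorname{grad}\operatorname{div}y,$$
where $\epsilon(y)$ is the symmetrised gradient. We impose $y=0$ on a part $\Gamma_0\subset\partial\Omega$ of positive measure and zero traction on the rest.

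By Korn's inequality, $A:H^1_\Gamma\to(H^1_\Gamma)^*$ is an isomorphism. Its inverse is self-adjoint on $L^2$ and compact from $(H^1_\Gamma)^*$ to $L^2$. Let $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$. The interior $H^2$-estimate, summed over Whitney cubes, gives
$$\|\varrho\,D^2A^{-1}\phi\|_{L^2}\le C\|\phi\|_{L^2}.\tag{2.1}$$

We set $L=\lambda+2\mu$ and $A_0=A/L$. The symbol $A_0(\xi)$ has the eigenvalue $|\xi|^2$ in the direction $\xi$ and the eigenvalue $|\xi|^2/\kappa$ on $\xi^\perp$. We write $\xi=(\xi_1,\xi')$, $X=\xi_1^2$ and $Y=|\xi'|^2$. Then
$$A_0(\xi)^{-2}\ge|\xi|^{-4}\,\mathrm{Id},\qquad k(\xi):=|A_0(\xi)^{-1}e_1|^2=\frac{X+\kappa^2Y}{(X+Y)^3}.\tag{2.2}$$

We also work on flat tori $T$, that is, quotients of $\mathbb R^d$ by a lattice. There $\langle\cdot\rangle$ denotes the mean value, and all quantities are taken per unit volume:
$$\hat w(\xi)=\langle we^{-i\xi\cdot x}\rangle,\qquad\|w\|^2=\langle|w|^2\rangle,\qquad\|w\|_{-1}^2=\sum_\xi\frac{|\hat w(\xi)|^2}{1+|\xi|^2},$$
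$$P(\chi)=\frac{|D\chi|(T)}{|T|},\qquad P_h(\chi)=\frac{|h\cdot D\chi|(T)}{|T|}.$$
For standard facts on $BV$ we refer to [3].

Let $\chi_\theta$ be the indicator function of $\{t\in\mathbb R:\operatorname{dist}(t,\mathbb Z)<\theta/2\}$. The force $(\chi_\theta(x_1)-\theta)e_1$ produces, under $A_0$, a displacement with mean square
$$E=E(\theta)=\sum_{j\ne0}\frac{2-2\cos2\pi j\theta}{(2\pi j)^6}=\frac{\theta^2-5\theta^4+6\theta^5-2\theta^6}{720}=\frac{\theta^2(1-\theta)^2(1+2\theta-2\theta^2)}{720}.$$
We put $\sigma=2E$. For $\chi\in BV(T;\{0,1\})$ with mean $\theta$ we define
$$\mathcal E(\chi)=\sum_{\xi\ne0}k(\xi)|\hat\chi(\xi)|^2+\sigma P(\chi).$$
The laminate $\chi_\theta(x_1/\ell)$ has the energy $E\ell^4+2\sigma/\ell$. This is smallest for $\ell=1$, where it equals $5E$.

## 3. A Sharp Lower Bound for Mixtures

Our goal is to prove $\mathcal E\ge5E$. Since we can exchange $\chi$ and $1-\chi$, we assume $0<\theta\le\frac12$ throughout this section. We construct a kernel $K$ whose Fourier transform lies below $k$ and whose quadratic form can be bounded from below by means of the perimeter.

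### 3.1. The Kernel in One Dimension

We define
$$\Psi(s)=\frac{s^2(s^2-\theta^2)(5-2s^2-2\theta^2)}{1440},\qquad\text{so that}\qquad\Psi'(s)=\frac{s^3}{72}-\frac{s^5}{120}-bs,\quad b=\frac{\theta^2(5-2\theta^2)}{720}.$$
Let $a(t)=\Psi'(1-|t|)$ for $|t|\le1$ and $a(t)=0$ otherwise. Let $f(\xi_1)=\int a(t)\cos(t\xi_1)\,dt$.

**Lemma 3.1.** *The following statements hold.*

a) *$a>0$ on $[0,1-\theta]$, and $a\le\bar a:=2\sigma(\theta^{-2}+4)$ on $[0,\theta]$.*

b) *$\int_0^\theta ta\,dt+\int_0^\theta|\Psi|\,ds=\sigma$ and $2\theta\int_0^\theta a\,dt-\theta^2f(0)=5E$.*

c) *$f\le\frac1{240}$, $Xf\le\frac1{24}$ and $X^2f\le1$. The last inequality is an equality exactly for $\xi_1\in2\pi\mathbb Z\setminus\{0\}$.*

*Proof.* a) The function $\Psi'(s)/s$ is concave in $s^2$. It equals $\theta^2/144-\theta^4/180>0$ at $s=\theta$ and $1/180-b>0$ at $s=1$. This gives the positivity.

For $0\le t\le\frac12$ we have
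$$180\,a(t)=1-\tfrac12t^2(15-25t+15t^2-3t^3)-180\,b(1-t)\le1-2t^2-\tfrac98\theta^2(1-t)\le1-\theta^2.$$
The last step uses $2t^2+\theta^2/8\ge\theta t\ge\frac98\theta^2t$. On the other hand,
$$180\,\bar a=(1-\theta)\big(1+\theta+2\theta^3(1-2\theta)(3-2\theta)\big)\ge1-\theta^2.$$

b) Integration gives
$$1440\int_0^\theta ta\,dt=4\theta^2-20\theta^4+\tfrac{70}3\theta^5-8\theta^6+\tfrac8{21}\theta^7,\qquad1440\int_0^\theta|\Psi|\,ds=\tfrac23\theta^5-\tfrac8{21}\theta^7,$$
$$1440\int_0^\theta a\,dt=8\theta-30\theta^3+30\theta^4-8\theta^5,\qquad720f(0)=3-5\theta^2+2\theta^4.$$
Both identities follow.

c) Repeated integration by parts yields
$$f(\xi_1)=\frac1{X^2}-2(1-\cos\xi_1)\Big(\frac1{X^3}+\frac1{12X^2}+\frac bX\Big).$$
This proves the statement on $X^2f$. It also shows $f\le f^0$, where $a^0$ and $f^0$ are obtained by putting $b=0$.

The function $a^0$ is nonnegative with integral $\frac1{240}$. Its derivative is continuous on $\mathbb R$, and $|(a^0)'|=s^2(1-s^2)/24$ for $s=1-|t|\ge0$. Hence $(a^0)'$ has total variation $\frac4{96}$. We conclude that $f^0\le\frac1{240}$ and $Xf^0\le\frac1{24}$. ∎

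### 3.2. Extension to $d$ Dimensions

We spread $a$ in the directions orthogonal to $e_1$. Let
$$\gamma=\frac{\pi}{16(\theta^{-2}+4)},$$
and let $H$ be a centred Gaussian vector in $\mathbb R^{d-1}$ with covariance $2\gamma\,\mathrm{Id}$. The next lemma shows that a spread of this width does not raise the price of the perimeter.

**Lemma 3.2.** *For every unit vector $\omega=(\omega_1,\omega')$,*
$$|\omega_1|\int_0^\theta|\Psi|\,ds+\int_0^\theta a(t)\,\mathbb E|t\omega_1+H\cdot\omega'|\,dt\le\sigma.$$

*Proof.* For $t\ge0$ let
$$\phi(t)=\mathbb E|t\omega_1+H\cdot\omega'|-t|\omega_1|=2\,\mathbb E(H\cdot\omega'-t|\omega_1|)_+.$$
This function is nonnegative, nonincreasing and convex. By Lemma 3.1 b) we have to show $\int_0^\theta a\phi\,dt\le\sigma(1-|\omega_1|)$.

Let $t_0=(2\sigma/\bar a)^{1/2}$. We compare three weights on $[0,\infty)$:
$$w_1=a\,1_{[0,\theta]},\qquad w_2=\bar a\,1_{[0,t_0]},\qquad w_3=\frac\sigma{2\gamma}e^{-t^2/(4\gamma)}.$$
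By Lemma 3.1 a) we have $(w_1-w_2)\big(\phi-t\phi(t_0)/t_0\big)\le0$ pointwise. Since $\int tw_1\le\sigma=\int tw_2$, it follows that $\int w_1\phi\le\int w_2\phi$.

Because $\bar a=\pi\sigma/(8\gamma)$, the weights $w_2$ and $w_3$ have the same mass and the same first moment. Moreover, $w_3(0)=\frac4\pi\bar a>\bar a$ and $w_3(t_0)=\frac4\pi e^{-4/\pi}\bar a<\bar a$. Thus $w_3-w_2$ has the signs $+,-,+$. If we subtract from $\phi$ the affine function that agrees with it at the two sign changes, the difference has the same signs by convexity. Hence $\int w_2\phi\le\int w_3\phi$.

Finally, if $t$ is an independent $N(0,2\gamma)$ variable, then $t\omega_1+H\cdot\omega'$ has the same law as $t$. Therefore $\int w_3\phi=\sigma(1-|\omega_1|)$. ∎

For $|t|>\theta$ the spread may be wider. Fix an even smooth function $\zeta$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Let $N\ge0$ be an integer with $2^N\theta\le\frac12$. With $r_j=2^j\theta$ and $\gamma_j=4^j\gamma$ we set
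$$\varphi(t,Y)=e^{-\gamma_NY}+\sum_{j=0}^{N-1}\zeta(t/r_j)\big(e^{-\gamma_jY}-e^{-\gamma_{j+1}Y}\big).$$

This is a convex combination of the functions $e^{-\gamma_jY}$. Hence $\xi'\mapsto\varphi(t,|\xi'|^2)$ is the characteristic function of a mixture $H_t$ of centred Gaussian vectors. For $|t|\le\theta$ the law of $H_t$ is that of $H$. For $|t|\ge\frac12$ it does not depend on $t$.

Let $K(t,\cdot)$ be $a(t)$ times the density of $H_t$. The Fourier transform of $K$ is
$$F(\xi)=\int a(t)\varphi(t,Y)\cos(t\xi_1)\,dt.$$
Since $a$ is continuous and piecewise smooth, $|F(\xi)|\le C(1+|\xi|^2)^{-1}$. We write $\mathcal Z=\{2\pi je_1:j\in\mathbb Z\setminus\{0\}\}$.

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. If (1.2) holds, then $N$ can be chosen such that $F\le k$ on $\mathbb R^d\setminus\{0\}$, with equality exactly on $\mathcal Z$.*

*Proof.* For $Y=0$ we have $F=f$, and Lemma 3.1 c) applies. Let $Y>0$. We have to show $(X+Y)^3F<X+\kappa^2Y$. Expanding the cube and using Lemma 3.1 c), we get
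$$(X+Y)^3fe^{-\gamma_NY}\le X+Y\Big(3+\frac Y8+\frac{Y^2}{240}\Big)e^{-\gamma_NY}.\tag{3.1}$$

*First condition in (1.2).* We take $N=0$ and put $r=(\kappa-\frac12)^{-1}$. The condition reads $\theta^{-2}+4\le4/r$. Hence $r\le\frac12$ and $\gamma\ge\pi r/64\ge5r/102$. Also $r^2\kappa^2\ge1+r$. With $s=rY$ it therefore suffices to prove
$$3r^2+\frac{rs}8+\frac{s^2}{240}<(1+r)e^{5s/102}\qquad(s\ge0).$$
The left side minus the right side is convex in $r$, so we check the two end points.

- For $r=0$, the maximum of $\frac{s^2}{240}e^{-5s/102}$ is $\frac{(204/5)^2}{240e^2}<0.94$.
- For $r=\frac12$, the function $\frac{180+15s+s^2}{240}e^{-5s/102}$ has its maximum at $s=30$. The value is $\frac{51}8e^{-25/17}<1.47<\frac32$.

*Second condition in (1.2).* We choose $N$ with $\frac14<2^N\theta\le\frac12$. In this part all constants are absolute. We have $\frac\pi{32}r_j^2\le\gamma_j\le\frac\pi{16}r_j^2$, so the right side of (3.1) is at most $X+CY$.

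For $j<N$ let $f_j$ be the Fourier transform of $a\,\zeta(\cdot/r_j)$. Clearly $|f_j|\le Cr_j$. We integrate by parts six times on $(0,\infty)$ and use $a'(0+)=b\ge\theta^2/160$ and $a'''(0+)=\frac5{12}$. This gives
$$X^3f_j\le-2bX^2+\tfrac56X+Cr_j^{-5}\le C(\theta^{-2}+r_j^{-5}).$$
Furthermore, $0\le e^{-\gamma_jY}-e^{-\gamma_{j+1}Y}\le3\gamma_jYe^{-\gamma_jY}$ and $Y^3e^{-\gamma_jY}\le Cr_j^{-6}$. With $(X+Y)^3\le4(X^3+Y^3)$ we obtain
$$(X+Y)^3f_j\,\big(e^{-\gamma_jY}-e^{-\gamma_{j+1}Y}\big)\le CY\big(r_j^2\theta^{-2}+r_j^{-3}\big).$$
Summation over $j$ yields $(X+Y)^3F\le X+C_1\theta^{-3}Y$. We take $C_0=2C_1$. ∎

### 3.3. The Covariogram

We now estimate the quadratic form of $K$. We allow values between $0$ and $1$, because further control states will appear in Section 4. Let
$$R(\chi)=\int_0^\theta a(t)\big(tP_{e_1}(\chi)-2\langle\chi^2\rangle\big)_+\,dt\ \ge0.$$

**Lemma 3.4.** *Let $\theta\in(0,\frac12]$ be arbitrary. For $\chi\in BV(T;[0,1])$ and $w=\chi-\theta$,*
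$$\sum_\xi F|\hat w|^2+\sigma P(\chi)\ge5E+R(\chi)-C|\langle w\rangle|-C\langle\chi(1-\chi)\rangle,$$
*where $C$ does not depend on $T$.*

*Proof.* The covariogram $G(h)=\langle\chi\,\chi(\cdot+h)\rangle$ is even and nonnegative. It satisfies
$$|G(h+\tilde h)-G(h)|=\big|\big\langle(\chi-\tfrac12)\big(\chi(\cdot+h+\tilde h)-\chi(\cdot+h)\big)\big\rangle\big|\le\tfrac12P_{\tilde h}(\chi).\tag{3.2}$$
With $\bar G(t)=\mathbb E\,G(t,H_t)$ we have
$$\sum_\xi F|\hat\chi|^2=\int KG\,dh=2\int_0^1a\bar G\,dt.$$
We split the last integral into three parts.

On $[0,\theta]$ we use $\bar G\ge0$, then (3.2) with $h=0$, and Jensen's inequality $\mathbb EP_{(t,H)}\ge tP_{e_1}$. This gives
$$2\bar G(t)\ge\big(2\langle\chi^2\rangle-\mathbb EP_{(t,H)}\big)_+\ge2\langle\chi^2\rangle-\mathbb EP_{(t,H)}+\big(tP_{e_1}-2\langle\chi^2\rangle\big)_+.$$

On $[\theta,1-\theta]$ the integrand is nonnegative.

On $[1-\theta,1]$ the law of $H_t$ is constant, so $|\bar G'|\le\frac12P_{e_1}$ by (3.2). Since $\Psi(0)=\Psi(\theta)=0$,
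$$2\int_{1-\theta}^1a\bar G\,dt=2\int_{1-\theta}^1\Psi(1-t)\bar G'(t)\,dt\ge-P_{e_1}\int_0^\theta|\Psi|\,ds.$$

We apply Lemma 3.2 to $\omega=D\chi/|D\chi|$ and integrate against $|D\chi|$. Adding the three parts, we get
$$\sum_\xi F|\hat\chi|^2\ge2\langle\chi^2\rangle\int_0^\theta a\,dt-\sigma P(\chi)+R(\chi).$$
It remains to insert $\langle\chi^2\rangle=\theta+\langle w\rangle-\langle\chi(1-\chi)\rangle$ and
$$\sum F|\hat\chi|^2=\sum F|\hat w|^2+f(0)\big(\theta^2+2\theta\langle w\rangle\big),$$
and to use Lemma 3.1 b). ∎

### 3.4. Optimality and Stability of Laminates

**Theorem 3.5.** *Let $\theta$ be admissible. There are a constant $C$ and a continuous function $\Delta\ge0$ on $\mathbb R^d$ with zero set $\mathcal Z$, both independent of $T$, such that the following holds. Let $\chi\in BV(T;[0,1])$, $y\in H^1(T;\mathbb R^d)$, $w=\chi-\theta$ and $r=A_0y-we_1$. Then*
$$\|y\|^2+\sigma P(\chi)\ge5E+\sum_\xi\Delta|\hat w|^2+R(\chi)-C\langle\chi(1-\chi)\rangle-C\|r\|_{-1}(1+\|r\|_{-1}).\tag{3.3}$$
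*If $r$ is bounded, then also*
$$\|y\|^2+\sigma P(\chi)\ge5E-C\langle\chi(1-\chi)\rangle-C(1+\|r\|_\infty)\langle|r|\rangle.\tag{3.4}$$

*Proof.* Let $0\le\psi\le1$ be smooth, supported in the unit ball and equal to $1$ near the origin. We define
$$\mathbf F=F\Big(\psi\,\mathrm{Id}+(1-\psi)\frac{A_0^{-2}}k\Big),\qquad\Delta=\frac\psi2+(1-\psi)\Big(1-\frac Fk\Big)|\xi|^{-4}.$$
Then $e_1\cdot\mathbf Fe_1=F$, and $\Delta$ has the stated properties by Lemma 3.3. From (2.2) and $|F|\le\int|a|\le\frac12$ we get, for $\xi\neq0$,
$$A_0^{-2}-\mathbf F=\psi(A_0^{-2}-F\,\mathrm{Id})+(1-\psi)(1-F/k)A_0^{-2}\ge\Delta\,\mathrm{Id}.$$
The force $v=we_1+r=A_0y$ has mean zero. Therefore
$$\|y\|^2\ge\sum_\xi\hat v^*(\mathbf F+\Delta\,\mathrm{Id})\hat v,\qquad|\langle w\rangle|\le|\hat r(0)|.$$

Since $|\mathbf F|+\Delta\le C(1+|\xi|^2)^{-1}$, replacing $v$ by $we_1$ changes the sum by at most $C\|r\|_{-1}(1+\|r\|_{-1})$. Lemma 3.4 now gives (3.3).

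For (3.4) we drop $\Delta$. We have $F\in H^d(\mathbb R^d)$, because $(1+|h|)^dK\in L^2$. The second factor of $\mathbf F$ has bounded derivatives of all orders. Thus $\mathbf F\in H^d(\mathbb R^d)$, and $\mathbf F$ is the Fourier transform of an integrable kernel. Convolution with this kernel is bounded on $L^\infty(T)$, uniformly in $T$. So replacing $v$ by $we_1$ changes $\sum\hat v^*\mathbf F\hat v$ by at most $C(1+\|r\|_\infty)\langle|r|\rangle$. We conclude again with Lemma 3.4. ∎

**Theorem 3.6.** *Let $\theta$ be admissible.*

a) *On every torus, $\mathcal E(\chi)\ge5E$ for all $\chi\in BV(T;\{0,1\})$ with mean $\theta$. Equality holds if and only if $\chi=\chi_\theta(x_1+\tau)$ for some $\tau$.*

b) *Let $T_j,\chi_j,y_j,r_j$ be as in Theorem 3.5, with $\|r_j\|_{-1}\to0$ and $\langle\chi_j(1-\chi_j)\rangle\to0$. Then*
$$\liminf_{j\to\infty}\big(\|y_j\|^2+\sigma P(\chi_j)\big)\ge5E.$$
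*If the energies converge to $5E$, then for every $R_0>0$*
$$\Big\langle\min_\tau\int_{|h|<R_0}|\chi_j(\cdot+h)-\chi_\theta(h_1+\tau)|\,dh\Big\rangle\to0.$$

*Proof.* Both inequalities follow from (3.3). In a) we take the solution $y$ of $A_0y=we_1$ with mean zero.

If equality holds in a), then $\hat w$ is supported in $\mathcal Z$. So $\chi$ is a $1$-periodic function of $x_1$. Moreover $R(\chi)=0$, which means $P_{e_1}(\chi)\le2$. Thus $\chi$ has exactly two jumps per period, and it is a translate of $\chi_\theta$. The converse was computed in Section 2.

Now let the energies in b) converge to $5E$, and put $w_j=\chi_j-\theta$. Then $P(\chi_j)$ is bounded, $\sum\Delta|\hat w_j|^2\to0$ and $R(\chi_j)\to0$. As $\langle\chi_j^2\rangle\to\theta$, the last relation gives $\limsup P_{e_1}(\chi_j)\le2$.

The bound $\|\chi_j(\cdot+h)-\chi_j\|^2\le|h|P(\chi_j)$ implies $\sum_{|\xi|>s}|\hat w_j|^2\le C/s$. Consequently $\sum|m|^2|\hat w_j|^2\to0$ for every bounded continuous $m$ that vanishes on $\mathcal Z$. We choose $m=e^{ih\cdot\xi}-1$ with $h_1\in\mathbb Z$, and $m=\int_0^1e^{it\xi_1}dt$. This shows
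$$\|\chi_j(\cdot+h)-\chi_j\|\to0\quad(h_1\in\mathbb Z),\qquad\Big\|\int_0^1\chi_j(\cdot+te_1)\,dt-\theta\Big\|\to0.$$

Let $x_j$ be uniformly distributed on $T_j$. The laws of $\chi_j(x_j+\cdot)$ are tight in $L^1_{\rm loc}(\mathbb R^d)$, because $P(\chi_j)$ is bounded. Every limit law is translation invariant. By the relations above, it is concentrated on $\{0,1\}$-valued $1$-periodic functions of $x_1$ with mean $\theta$.

Each such function has at least two jumps per period. By lower semicontinuity, the expected number is at most two. So the limit law is concentrated on the translates of $\chi_\theta$. The claim follows, since the distance in question is a bounded continuous functional. ∎

### 3.5. Sharpness of the Range

**Theorem 3.7.** *For every $\theta$, a $\{0,1\}$-valued pattern with mean $\theta$ that depends on only one linear coordinate has $\mathcal E\ge5E$. If $\kappa^2\theta^3\le1/3000$, there is a pattern with mean $\theta$ and $\mathcal E<5E$ on the rectangular torus with sides $1,4\pi\theta,1,\dots,1$.*

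*Proof.* Since $k\ge|\xi|^{-4}$, turning a one-dimensional pattern into the direction $e_1$ does not increase $\mathcal E$. For this direction the bound follows from Lemma 3.4 and Lemma 3.1 c).

For the second statement note that $\kappa\ge2$, so $\theta<\frac1{20}$. Let $\chi$ be the indicator function of a disc of radius $2\theta$ in the variables $(x_1,x_2)$. Then $\langle\chi\rangle=\theta$, $P(\chi)=1$ and $|\hat\chi|\le\theta$. The frequencies that occur are $(2\pi j,m/(2\theta),0,\dots,0)$ with $j,m\in\mathbb Z$.

Those with $m=0$ contribute at most $\theta^2/720$. For the others we use $k\le\kappa^2|\xi|^{-4}$ and compare the sum over $j$ with an integral:
$$\sum_{m\ne0}\sum_j|\xi|^{-4}\le\sum_{m\ne0}\Big(\frac{16\theta^4}{m^4}+\frac{2\theta^3}{|m|^3}\Big)\le7\theta^3.$$
Hence
$$\mathcal E(\chi)\le2E+\frac{\theta^2}{720}(1+5040\,\kappa^2\theta^3)\le2E+2.68\,\frac{\theta^2}{720}<5E,$$
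because $720E\ge\theta^2(1-5\theta^2)$. ∎

## 4. Multi-Bang Control Problem

### 4.1. Optimality System

Let $B\subset\mathbb R^d$ be finite and $z\in L^2(\Omega;\mathbb R^d)$. In (1.1), the measure $|Du|$ weights each interface with the Euclidean length of the jump. For $\beta>0$ a minimiser exists by compactness in $BV$.

We recall the relaxation from [4, 5, 17]. Let $g$ be the convex envelope of the function that equals $c$ on $B$ and $+\infty$ elsewhere. Its conjugate is $g^*(q)=\max_{v\in B}(q\cdot v-c(v))$. We put
$$\delta(v,q)=c(v)-q\cdot v+g^*(q)\ge0,\qquad B(q)=\{v\in B:\delta(v,q)=0\}.$$
We call the elements of $B(q)$ the *active states*. We have $\partial g^*(q)=\operatorname{co}B(q)$.

The relaxed functional $\frac\alpha2\|A^{-1}u-z\|_{L^2}^2+\int g(u)\,dx$ is strictly convex. We denote its minimiser by $\bar u$ and its minimum by $\bar J$. The optimality system is
$$\bar p=\alpha A^{-1}(z-A^{-1}\bar u),\qquad\bar u\in\operatorname{co}B(\bar p)\quad\text{a.e.}\tag{4.1}$$
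Expanding the square and using $g(\bar u)+g^*(\bar p)=\bar p\cdot\bar u$, we obtain
$$J_\beta(u)-\bar J=\frac\alpha2\|A^{-1}(u-\bar u)\|_{L^2}^2+\int_\Omega\delta(u,\bar p)\,dx+\beta|Du|(\Omega).\tag{4.2}$$

To a mixture $(1-\theta)v_0+\theta v_1$ with $0<\theta<1$ we assign
$$n=v_1-v_0,\qquad\ell=\Big(\frac{L^2}{\alpha|n|E(\theta)}\Big)^{1/5},\qquad W=\frac{5|n|}{2\ell}=\frac52\Big(\frac{\alpha|n|^6E(\theta)}{(\lambda+2\mu)^2}\Big)^{1/5},\tag{4.3}$$
and the family of laminates
$$\mathcal L=\Big\{h\mapsto v_0+\chi_\theta\Big(\frac{n\cdot h}{|n|\ell}+\tau\Big)n\ :\ \tau\in\mathbb R\Big\}.$$
From now on $\varepsilon=\beta^{1/5}$.

The following change of variables connects (4.2) with Section 3. We order the two states so that $\theta\le\frac12$. Since $A$ is isotropic, we may assume $n=|n|e_1$. We measure lengths in units of $\varepsilon\ell$ and set
$$\tilde y=\frac{L\,y}{|n|\varepsilon^2\ell^2},\qquad\chi=\min\Big\{1,\Big(\frac{(u-v_0)\cdot n}{|n|^2}\Big)_+\Big\}.\tag{4.4}$$
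Then $Ay=u-\bar u$ becomes $A_0\tilde y=(u-\bar u)/|n|$, and $|D\chi|\le|Du|/|n|$. On a torus $T$ this gives
$$\frac\alpha2\langle|y|^2\rangle+\beta\frac{|Du|(T)}{|T|}\ge\frac{\varepsilon^4W}{5E}\big(\|\tilde y\|^2+\sigma P(\chi)\big),\tag{4.5}$$
where the right side is evaluated in the new variables.

### 4.2. Exact Solution for a Periodic Body

Here the control has to balance a constant load $-\bar u$ and keep the body undeformed.

**Theorem 4.1.** *Let $B(q)=\{v_0,v_1\}$ for some $q$, let $\theta$ be admissible, and let $\bar u=(1-\theta)v_0+\theta v_1$. There is $\beta_0>0$ such that the following holds for all $\beta<\beta_0$ and every torus $T$. If $u\in BV(T;B)$ and $Ay=u-\bar u$ on $T$, then*
$$\frac\alpha2\langle|y|^2\rangle+\langle c(u)\rangle+\beta\frac{|Du|(T)}{|T|}\ge g(\bar u)+W\beta^{4/5}.$$
*Equality holds if and only if $u=U(\cdot/\varepsilon)$ with $U\in\mathcal L$ and $\langle y\rangle=0$. In particular, whenever these laminates fit on $T$, they are exactly the optimal controls. If $B=\{v_0,v_1\}$, one can take $\beta_0=\infty$.*

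*Proof.* The state equation implies $\langle u\rangle=\bar u$. Hence $\langle c(u)\rangle=g(\bar u)+\langle\delta(u,q)\rangle$.

Let $s$ be the volume fraction of the set $\{u\notin B(q)\}$. Then $\langle\delta(u,q)\rangle\ge\delta_0s$ with some $\delta_0>0$ that depends only on $B$, $c$ and $q$. The functions $\chi(1-\chi)$ and $r=(u-\bar u)/|n|-(\chi-\theta)e_1$ are bounded and vanish outside this set. By (4.5) and (3.4), the cost is at least
$$g(\bar u)+W\varepsilon^4+(\delta_0-C\varepsilon^4)s.$$
We choose $\beta_0$ such that $C\varepsilon^4<\delta_0$ for $\beta<\beta_0$. The inequality follows, and equality forces $s=0$. If $B=\{v_0,v_1\}$, then $s=0$ in any case.

For $s=0$, (4.5) is an equality, and Theorem 3.6 a) identifies the minimisers. ∎

### 4.3. Structure of the Solution

We return to problem (1.1) on $\Omega$. For $I\subset B$ we define the active set $\Omega_I=\{x:B(\bar p(x))=I\}$. If $I=\{v_0,v_1\}$, then $\bar u=(1-\theta)v_0+\theta v_1$ on $\Omega_I$ with a measurable function $\theta$.

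Let $\mathcal S$ be the set of points at which exactly two states are active and $\theta(x)$ is admissible. On $\mathcal S$ we have the quantities $n(x)$, $\ell(x)$, $W(x)$ and $\mathcal L(x)$ from Section 4.1. Since the admissible proportions form a compact subset of $(0,1)$, the functions $\ell$ and $W$ lie between positive constants. We use the following assumption.

**(H)** All active sets have finite perimeter in $\Omega$, and at almost every point outside $\mathcal S$ only one state is active.

Under (H), $\mathcal S$ is the singular arc up to a null set. No regularity of $\theta$ is required, and $\mathcal S$ may reach the boundary.

**Theorem 4.2.** *Let $u_\beta$ be a minimiser of (1.1), extended by zero outside $\Omega$.*

a) *For every target $z$,*
$$\liminf_{\beta\to0}\beta^{-4/5}\big(J_\beta(u_\beta)-\bar J\big)\ge\int_{\mathcal S}W\,dx.$$

b) *If (H) holds, then*
$$J_\beta(u_\beta)=\bar J+\beta^{4/5}\int_{\mathcal S}W\,dx+o(\beta^{4/5}).$$

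c) *If (H) holds, then $u_\beta\to\bar u$ in $L^1(\Omega\setminus\mathcal S)$. Moreover, for every $R_0>0$ the function*
$$d_\beta(x)=\min_{U\in\mathcal L(x)}\int_{|h|<R_0}|u_\beta(x+\beta^{1/5}h)-U(h)|\,dh$$
*tends to zero in $L^1(\mathcal S)$.*

For the upper bound we need a rounding that preserves the moments of order zero and one.

**Lemma 4.3.** *Let $Z=(-h/2,h/2)^d$, let $M\subset Z$ have finite perimeter, and let $\vartheta:M\to[0,1]$ be measurable. There is a convex set $D$ such that*
$$\int_M(1_D-\vartheta)\phi\,dx=0\quad\text{for all affine }\phi,\qquad\operatorname{Per}(M\cap D)\le C\Big(\operatorname{Per}(M;Z)+\frac{|M|}h\Big).$$
*Suppose that $h=1$ and $|Z\setminus M|+\int_M|\vartheta-\theta_0|\,dx\to0$. Then $D\cap Z$ tends to the slab $D_0=Z\cap\{|x_1|<\theta_0/2\}$ in measure, its perimeter in $Z$ tends to $2$, and its trace converges in $L^1(\partial Z)$ to that of $D_0$. This is uniform for $\theta_0$ in compact subsets of $(0,1)$.*

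*Proof.* We minimise $\int\chi x_1^2\,dx$ over all $0\le\chi\le1_M$ that have the same moments of order zero and one as $\vartheta1_M$. A minimiser exists by weak compactness.

Separation in the finite-dimensional space of moments gives a nonzero polynomial $\Pi=a_0x_1^2+\phi_0$, with $a_0\ge0$ and $\phi_0$ affine, such that the minimiser also minimises $\int\chi\Pi\,dx$ over all $0\le\chi\le1_M$. So it equals $1_{M\cap D}$ with the convex set $D=\{\Pi<0\}$. Intersection with a convex set does not increase the perimeter. The trace inequality on $Z$ now gives the estimate.

For the last statement we take a sequence of data along which $\theta_0$ and the normalised polynomials converge. The limit polynomial $\Pi$ defines a set $D$ that has the same moments of order zero and one in $Z$ as $D_0$. Therefore
$$\int_{(D\cap Z)\triangle D_0}|\Pi|\,dx=\int_Z(1_{D_0}-1_D)\Pi\,dx=a_0\int_Z(1_{D_0}-1_D)\Big(x_1^2-\frac{\theta_0^2}4\Big)dx\le0.$$
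Hence $D\cap Z=D_0$ up to a null set, and $\Pi$ is a positive multiple of $x_1^2-\theta_0^2/4$. The zero sets of the approximating polynomials in $\bar Z$ are then two graphs that converge in $C^1$ to the planes $x_1=\pm\theta_0/2$. ∎

*Proof of Theorem 4.2.* **a)** Let $y_\beta=A^{-1}(u_\beta-\bar u)$. By (4.2), the measure
$$m_\beta=\varepsilon^{-4}\Big(\frac\alpha2|y_\beta|^2+\delta(u_\beta,\bar p)\Big)dx+\varepsilon|Du_\beta|$$
has mass $\beta^{-4/5}(J_\beta(u_\beta)-\bar J)$. We may pass to a sequence along which these masses converge to a finite lower limit and $m_\beta\rightharpoonup^*m$ in $\Omega$. Since $\int\delta(u_\beta,\bar p)\,dx\to0$, we have
$$|\{u_\beta\notin B(\bar p)\}|\to0.\tag{4.6}$$

Let $x_0\in\mathcal S$ be a density point of its active set and a Lebesgue point of $\bar u$, at which $m$ has a finite Lebesgue density $m'(x_0)$. Almost every point of $\mathcal S$ is of this kind. Let $Q$ be the cube of side $\rho$ centred at $x_0$ with an edge parallel to $n(x_0)$. Choose $\eta\in C_c^\infty(Q;[0,1])$ with $|Q\cap\{\eta<1\}|\le\rho|Q|$.

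We apply (4.4) to $(u_\beta,y_\beta)$ with the parameters of $x_0$, and we turn the rescaled cube into a torus. This adds $O(\varepsilon/\rho)$ to $P(\chi)$. The residual of the pair $(\chi,\eta\tilde y)$ is
$$r=\Big[\eta\,\frac{u_\beta-\bar u}{|n|}-(\chi-\theta(x_0))e_1\Big]+\big[A_0(\eta\tilde y)-\eta A_0\tilde y\big].$$

For fixed $\rho$, the second bracket has the form $\operatorname{div}(b_1\tilde y)+b_0\tilde y$ with coefficients of size $O(\varepsilon)$. The mean square of $\tilde y$ on the cube stays bounded. So this bracket tends to zero in $\|\cdot\|_{-1}$ as $\beta\to0$. By (4.6) and the choice of $x_0$, the first bracket and $\chi(1-\chi)$ tend to zero in mean square if first $\beta\to0$ and then $\rho\to0$. As in (4.5),
$$\limsup_{\beta\to0}\frac{W(x_0)}{5E}\big(\|\eta\tilde y\|^2+\sigma P(\chi)\big)\le\frac{m(\bar Q)}{|Q|}.\tag{4.7}$$
We apply Theorem 3.6 b) to a diagonal sequence and obtain $m'(x_0)\ge W(x_0)$. This proves a).

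**b)** We construct competitors in five steps. Let $\tau,\tau'\in(0,1)$. Constants $C$ do not depend on $\tau$, $\tau'$ or $\beta$. The symbols $O(\cdot)$ and $o(1)$ refer to $\beta\to0$ with everything else fixed.

*Step 1: cubes.* The function $\varrho^{-1/2}$ is integrable on $\Omega$. Choose $\varrho_0>0$, depending only on $\tau$, such that $\int_{\{\varrho\le\varrho_0\}}\varrho^{-1/2}dx\le\tau$.

By Vitali's theorem there are finitely many disjoint closed cubes $Q_i\subset\{\varrho>\varrho_0\}$ with the following properties. The centre $x_i$ lies in $\mathcal S$, and we write $I_i,\theta_i,n_i,\ell_i$ for its data. One edge of $Q_i$ is parallel to $n_i$. With $\Omega'=\Omega\setminus\bigcup_i Q_i$,
$$|Q_i\setminus\Omega_{I_i}|+\int_{Q_i\cap\Omega_{I_i}}|\theta-\theta_i|\,dx\le\tau'|Q_i|,\qquad\int_{\mathcal S\cap\Omega'}\varrho^{-1/2}dx\le2\tau.$$

*Step 2: a correction of the proportion.* Let $V_i$ be the even $1$-periodic function with $V_i''=\chi_{\theta_i}-\theta_i$ and $V_i(\frac12)=V_i'(\frac12)=0$. Let $\bar V_i$ be its mean. The mean square of $V_i-\bar V_i$ is $E(\theta_i)$. The means $\bar V_i$ would cause a macroscopic displacement of order $\varepsilon^2$, which we have to cancel.

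Let $\partial_i$ be the derivative in the direction $n_i/|n_i|$. We define $R_i:L^2(Q_i)\to L^2(\Omega;\mathbb R^d)$ by
$$(R_iv,\phi)_{L^2}=\int_{Q_i}v\;n_i\cdot\partial_i^2A^{-1}\phi\,dx.$$
By (2.1),
$$\Big\|\sum_iR_iv_i\Big\|_{L^2}^2\le C\varrho_0^{-2}\sum_i\|v_i\|_{L^2(Q_i)}^2.\tag{4.8}$$

We claim that $y_0=\sum_i\ell_i^2\bar V_iR_i1_{Q_i\cap\Omega_{I_i}}$ lies in the $L^2$-closure of $\{A^{-1}(\theta'n):\theta'\in L^\infty(\mathcal S)\}$. Indeed, let $\phi$ be orthogonal to this space. Then the $H^2_{\rm loc}$-function $n_i\cdot A^{-1}\phi$ vanishes almost everywhere on $\Omega_{I_i}$. So do its second derivatives, and hence $(y_0,\phi)_{L^2}=0$.

We can therefore fix $\theta'$ with $\|A^{-1}(\theta'n)+y_0\|_{L^2}\le\tau$. We put $\vartheta=\theta+\varepsilon^2\theta'$ on $\mathcal S$. For small $\beta$ its values lie in $[0,1]$.

*Step 3: rounding.* We divide $Q_i$ into equal cubic cells of side $h_i=\varepsilon\ell_i(1+o(1))$. In $\Omega'$ we take all Whitney cubes of side $s\ge\varepsilon^5$ and divide each of them into equal cells whose side $h$ is comparable to $\min(s,\varepsilon\varrho^{1/2})$. The boundary of $\Omega'$ is Lipschitz. Hence the part that is not covered has measure $O(\varepsilon^5)$, and the integral of $1/s$ over the covered part of $\Omega'$ is $O(|\log\varepsilon|)$.

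For every cell $Z$ and every pair $I=\{v_0,v_1\}$ we apply Lemma 4.3 to $M=Z\cap\Omega_I$ and $\vartheta$. In $Q_i$ the first coordinate is taken along $n_i$. We set $u=v_1$ on $M\cap D$ and $u=v_0$ on $M\setminus D$. On the uncovered part of $\mathcal S$ we set $u=v_0$, and outside $\mathcal S$ we set $u=\bar u$. Then $\delta(u,\bar p)=0$ almost everywhere.

*Step 4: the total variation.* By Lemma 4.3 and (H), the cells in $\Omega'$ contribute at most $C\tau/\varepsilon+O(|\log\varepsilon|)$. The pairs $I\ne I_i$ in $Q_i$ contribute at most $C\tau'|Q_i|/\varepsilon+O(1)$. The boundaries of the active sets contribute $O(1)$.

Let $D_i$ be the union of the sets $Z\cap D$ that belong to the pair $I_i$ and the cells $Z\subset Q_i$. We compare it with the laminate $\chi_i=\chi_{\theta_i}(t_i/h_i)$. Here $t_i$ is the coordinate along $n_i$, measured from the centre of a cell.

By Chebyshev's inequality, the rescaled data of Lemma 4.3 are within $\sqrt{\tau'}+o(1)$ of the constant $\theta_i$ in all but a fraction $\sqrt{\tau'}$ of the cells. In the remaining cells, $Z\cap D$ is convex and has perimeter at most $2dh_i^{d-1}$. The slabs of adjacent cells have equal traces. For small $\beta$ we conclude that
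$$\operatorname{Per}(D_i)\le(2+\varpi)\frac{|Q_i|}{h_i}+O(1),\qquad\int_{Q_i}|1_{D_i}-\chi_i|\,dx\le\varpi|Q_i|.$$
Here $\varpi=\varpi(\tau')\ge\tau'$ tends to zero with $\tau'$ and does not depend on $\tau$. Altogether,
$$\varepsilon|Du|(\Omega)\le\sum_i\frac{2|n_i|}{\ell_i}|Q_i|+C(\tau+\varpi)+o(1).\tag{4.9}$$

*Step 5: the state.* We write
$$u-\bar u=\varepsilon^2\theta'n+f_0+f_1,\qquad f_0=\sum_i1_{Q_i}(\chi_i-\theta_i)n_i.$$
On every cell the moments of $f_1$ of order zero and one vanish. Poincaré's inequality therefore gives
$$\Big|\int_Zf_1\cdot A^{-1}\phi\,dx\Big|\le Ch^2\|f_1\|_{L^2(Z)}\|D^2A^{-1}\phi\|_{L^2(Z)}.$$
In $\Omega'$ we have $h^2\le C\varepsilon^2\varrho$ and $\|f_1\|^2_{L^2(\Omega')}\le C\tau$. In $Q_i$ we have $\|f_1\|^2_{L^2(Q_i)}\le C\varpi|Q_i|$. On the uncovered part, the $L^2$-norm of $f_1$ is $O(\varepsilon^{5/2})$. With (2.1) we obtain
$$\varepsilon^{-2}\|A^{-1}f_1\|_{L^2}\le C\sqrt\tau+C\varrho_0^{-1}\sqrt\varpi+o(1).$$

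Two integrations by parts, which produce no boundary terms, give $A^{-1}f_0=\sum_ih_i^2R_i[V_i(t_i/h_i)]$. Let $w_i=V_i(t_i/h_i)-\bar V_i$. By (4.8),
$$\Big\|\varepsilon^{-2}A^{-1}f_0-y_0-\sum_i\ell_i^2R_iw_i\Big\|_{L^2}\le C\varrho_0^{-1}\sqrt{\tau'}+o(1).$$

It remains to compute $R_iw_i$. We have $A(w_in_i)=-L(\partial_i^2w_i)n_i$. For $\eta\in C_c^\infty(\operatorname{int}Q_i)$ it follows that
$$L\,R_i(\eta w_i)+\eta w_in_i=A^{-1}\big(\operatorname{div}(b_1w_i)+b_0w_i\big),$$
with smooth compactly supported $b_0,b_1$ that do not depend on $\beta$. The right side tends to zero in $L^2$, because $w_i\rightharpoonup0$ and $A^{-1}$ is compact. We let $\eta\to1_{Q_i}$ in $L^2$ and use (4.8). This yields $R_iw_i+L^{-1}1_{Q_i}w_in_i\to0$ in $L^2$.

Together with Step 2 we get
$$\varepsilon^{-2}\|A^{-1}(u-\bar u)\|_{L^2}\le\Big(\sum_i\frac{\ell_i^4|n_i|^2E(\theta_i)}{L^2}|Q_i|\Big)^{1/2}+C\sqrt\tau+C\varrho_0^{-1}\sqrt\varpi+o(1).\tag{4.10}$$

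By (4.3),
$$\frac{\alpha\ell_i^4|n_i|^2E(\theta_i)}{2L^2}+\frac{2|n_i|}{\ell_i}=W(x_i),$$
and Step 1 gives $\sum_iW(x_i)|Q_i|\le\int_{\mathcal S}W\,dx+C\tau'$. We insert (4.9) and (4.10) into (4.2). Then we let $\beta\to0$, $\tau'\to0$ and $\tau\to0$, in this order. Together with a) this proves b).

**c)** By b), the masses of $m_\beta$ converge to $\int_{\mathcal S}W\,dx$. So (4.6) holds, which gives the convergence outside $\mathcal S$. The proof of a) shows that every limit measure is $m=W1_{\mathcal S}\,dx$.

We pass to a sequence along which $d_\beta1_{\mathcal S}\rightharpoonup^*d_0$ in $L^\infty$. Let $x_0$ be as in a), with $m'(x_0)=W(x_0)$, and let it be a Lebesgue point of $d_0$. We choose the diagonal sequence in a) such that, in addition, $\varepsilon/\rho\to0$ and the mean of $d_\beta1_{\mathcal S}$ over $Q$ tends to $d_0(x_0)$.

By (4.7) the rescaled energies converge to $5E$. So the second part of Theorem 3.6 b) applies to $\chi$. Outside a subset of $Q$ whose relative measure tends to zero, we have $u_\beta=v_0+\chi n$ and the active pair is that of $x_0$. Also $\theta\to\theta(x_0)$ in the mean on $Q$, and $\mathcal L$ depends continuously on $\theta$ in $L^1_{\rm loc}$. The periodic extension affects only points within the distance $R_0\varepsilon$ of $\partial Q$.

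Hence the mean of $d_\beta1_{\mathcal S}$ over $Q$ tends to zero, and $d_0(x_0)=0$. Since $d_\beta\ge0$, we conclude that $d_\beta\to0$ in $L^1(\mathcal S)$. ∎

## 5. Examples

With the Poisson ratio $\nu$ we have $\lambda/\mu=2\nu/(1-2\nu)$. The first condition in (1.2) then reads $\theta_*^2\ge(1-2\nu)/(2+4\nu)$. It can be met as soon as $\nu\ge\frac16$.

| $\nu$ | admissible proportions include |
|---|---|
| 0.25 | [0.409, 0.591] |
| 0.30 | [0.354, 0.646] |
| 0.40 | [0.236, 0.764] |
| 0.45 | [0.163, 0.837] |
| 0.49 | [0.072, 0.928] |

We now take the data of [17]: $d=2$, $\nu=0.3$, the eight states $(\pm1,\pm1)$ and $(\pm2,\pm2)$, and $c(v)=\max(|v|_\infty,1)$. For $q=(q_1,0)$ with $0<q_1<1$ the active states are $(1,-1)$ and $(1,1)$.

Choose $\phi\in C^\infty(\mathbb R^2)$ with $0<\phi<1$ in $\Omega$ and $\phi=0$ outside $\Omega$. Choose any measurable $\theta:\Omega\to[0.354,0.646]$, and put
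$$\bar p=(\phi,0),\qquad\bar u=(1,2\theta-1),\qquad z=A^{-1}\bar u+\alpha^{-1}A\bar p.$$
Then (4.1) and (H) hold with $\mathcal S=\Omega$. For $\theta\equiv\frac12$ this is the elastic counterpart of the example in [17, Section 6.3]. Since $E(\frac12)=1/7680$, Theorem 4.2 gives
$$\min J_\beta=\bar J+\frac52\Big(\frac{\alpha}{120(\lambda+2\mu)^2}\Big)^{1/5}|\Omega|\,\beta^{4/5}+o(\beta^{4/5}).$$
In the sense of Theorem 4.2 c), the optimal controls alternate between $(1,1)$ and $(1,-1)$ in horizontal layers with period $\big(3840(\lambda+2\mu)^2\beta/\alpha\big)^{1/5}$.

## 6. Conclusion

For admissible mixtures of two control states, the elastic coupling determines the direction, the period and the cost of the optimal pattern. The result is exact on periodic bodies of compatible size for small $\beta$, and it holds asymptotically on bounded domains under (H). The range of proportions for which laminates are optimal ends at the order $\kappa^{-2/3}$.

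Three questions remain open. We have not found the exact threshold, and we have not computed $C_0$. We do not know the optimal pattern below the threshold. Finally, our kernel does not treat singular arcs on which three or more states are active, such as the interior of the inner square in [17].
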